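# Sharp Separability Thresholds for Multi-Task Classification with a Shared Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common design in multi-task learning lets $T$ classifiers share an $r$-dimensional linear representation of $d$ features, with a separate head for each task. This paper asks how many labelled samples such a model can fit without error. For one task, the answer is the threshold of Cover and of Candès and Sur. With a shared representation the problem is nonconvex, and to our knowledge only order-of-magnitude bounds were available. For Gaussian features and balanced tasks, we prove that the threshold is $r(d+T-r)/h(\theta)$ samples when $T/d$ tends to zero or to infinity. Here $h$ is the single-task threshold function and $\theta$ is the fraction of the signal carried by $r$ principal components. For well-conditioned signals of rank $r$, the formula holds at every ratio $T/d$, up to a relative error that vanishes with the label noise. Some such condition is needed: when $T$ and $d$ are comparable, the model can fit strictly more than two random labels per parameter. We also give the exact threshold for arbitrary signals and unequal sample sizes, when each task has many more samples than there are tasks.

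## I. Introduction

### A. Motivation

Sharing a representation is one of the oldest ways to learn related tasks together [1], [2], and it is a standard model of personalized federated learning [3]. In its linear form, the weight vectors of the tasks are the columns of a $d\times T$ matrix of rank at most $r$.

A basic quantity for any classifier is its *separability threshold*, the largest sample size at which the training error can be zero. Below the threshold, the unregularized logistic loss has no minimizer. The threshold is also where the double descent peak occurs in linear classification [6]. One linear classifier fits two random labels per parameter [4], and the constant is known when the labels carry signal [5].

For a shared representation, three questions arise. Does the threshold still depend only on the number of parameters? How does it depend on the similarity of the tasks? Can the model gain by treating identical tasks unequally? Convex duality does not answer them, because the rank constraint is not convex.

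### B. Summary of Contributions

Let $D=r(d+T-r)$ be the number of free parameters.

1. For balanced tasks with $T/d\to0$ or $T/d\to\infty$, the threshold is $D/h(\theta)$ (Theorem 1). Both $r$ and $T$ may grow. The solution that treats all tasks alike is optimal.
2. For balanced, well-conditioned signals of rank $r$ and any ratio $T/d$, the threshold is $(1+O(\sqrt h))D/h$, where $h=h(1)$ is small for accurate labels (Theorem 2).
3. For random labels and $T$ comparable to $d$, parameter counting can fail. We determine the order of the excess (Theorem 3).
4. For arbitrary signals and sample sizes $n_t\gg T$, the threshold is given by a deterministic program (Theorem 4).

We do not determine the exact constant when $T$ is comparable to $d$ and the label noise is not small.

### C. Related Work

Single-task thresholds were obtained in [4], [5], and for misspecified models in [6], [7]. The function $h$ comes from these works. A recent extension concerns Bradley–Terry regression on graphs [8]. For shared representations, the closest results are the combinatorial bounds of [2] and [9]. The latter shows that the VC dimension of the class is of order $r(d+T)$. This bounds the threshold for random labels up to a constant factor, and it does not account for signal in the labels. The works [10]–[12] study estimation rates for the shared subspace, which is a different question.

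Our proofs use Gordon's inequality [13], which underlies the convex Gaussian min–max theorem [14] and Stojnic's analysis of the perceptron [15]. Versions with several blocks or with matrix variables appear in [16]–[18]. The step of splitting each task's design along its own hidden vector before a block comparison is taken from [19], which analyzes a convex multi-task penalty. For nonconvex models, such comparisons give upper bounds on capacity, as in [20].

We add two arguments. A weighted eigenvalue bound solves the nonconvex auxiliary problem (Appendix C). A combination of Gordon's inequality with a fixed-point theorem proves feasibility on a curved set (Lemma 2).

### D. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $M^+$ is the pseudoinverse. The sum of the $r$ largest eigenvalues of a symmetric matrix $A$ is $\Sigma_r(A)$, and $\|M\|_{(r)}^2=\Sigma_r(M^\top M)$. Projections are orthogonal. The columns of $W$ are $w_t=We_t$, and $x_+=\max(x,0)$ entrywise.

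"With high probability" (whp) means with probability tending to one. Error terms $o(\cdot)$ for random quantities hold whp, uniformly over the tasks.

## II. Learning Models

### A. Training Model

Task $t\in\{1,\dots,T\}$ has samples $(a_{t,i},y_{t,i})$, $i\le n_t$, and a deterministic hidden unit vector $\xi_t\in\mathbb R^d$. Put $\Xi=[\xi_1,\dots,\xi_T]$, $\Gamma=\Xi^\top\Xi$ and $N=\sum_tn_t$.

**Assumption 1 (Data).** The samples are independent, $a_{t,i}\sim\mathcal N(0,I_d)$, $y_{t,i}\in\{\pm1\}$, and
$$\mathbb P(y_{t,i}=1\mid a_{t,i})=\varphi(\xi_t^\top a_{t,i})$$
for a fixed measurable function $\varphi:\mathbb R\to(0,1)$.

This covers logistic and probit labels, as well as *random labels*, for which $\varphi\equiv1/2$. A covariance common to all tasks can be removed by a change of variables.

### B. The Shared-Representation Classifier

The learner chooses $B\in\mathbb R^{d\times r}$ and heads $\nu_t\in\mathbb R^r$, where $1\le r\le\min(d,T)$. Task $t$ predicts the sign of $a^\top B\nu_t$. The data are *separable* if some $W\in\mathbb R^{d\times T}$ satisfies
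$$\operatorname{rank}W\le r,\qquad y_{t,i}\,a_{t,i}^\top w_t>0\quad\text{for all }t,i.\tag{1}$$
We consider sequences of problems with $d\to\infty$, and write
$$L=\max(d,T),\qquad \chi=\sqrt{\min(d,T)/L},\qquad \ell=D/T .$$
Note that $rL\le D\le(1+\chi^2)rL$ and $r\le\ell\le d$.

### C. The Threshold Function

Let $V$ have the law of $y_{t,i}\,\xi_t^\top a_{t,i}$, and let $Z$ be an independent standard Gaussian variable. Then $|V|$ has the law of $|Z|$. Reversing all hidden vectors if necessary, we assume $\mathbb EV\ge0$. Define
$$F(q,s)=\big(\mathbb E(sZ-qV)_+^2\big)^{1/2},\qquad f(q)=F\big(q,\sqrt{1-q^2}\big).$$
The function $F$ is convex, positively homogeneous and even in $s$, so it is nondecreasing in $s\ge0$. Assumption 1 gives $f_0:=\min_{|q|\le1}f(q)>0$. For $\theta\in[0,1]$, set
$$h(\theta)=\min_{|c|<1}\frac{f(c\sqrt\theta)^2}{1-c^2}.\tag{2}$$
A single classifier whose features contain a fraction $\theta$ of the squared norm of the hidden vector fits $1/h(\theta)$ samples per feature [5]–[7].

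## III. Balanced Multi-Task Formulation

In this section every task has $n$ samples, so $N=nT$.

**Assumption 2 (Growth).** The number of parameters per task satisfies $\ell/\log(2T)\to\infty$.

**Assumption 3 (Balance).** There are a constant $\theta\in[0,1]$ and a projection $P$ onto the span of $r$ leading eigenvectors of $\Gamma$, with ties broken freely, such that
$$\max_t|(\Gamma P)_{tt}-\theta|\to0,\qquad \max_t|TP_{tt}/r-1|\to0 .$$

Thus the leading principal components explain the same fraction of each hidden vector, and the tasks have equal leverage. Section V gives examples.

### A. Few Tasks or Many Tasks

**Theorem 1 (Sharp Threshold).** Let Assumptions 1–3 hold, and fix $\varepsilon\in(0,1)$.

(a) If $Nh(\theta)\le(1-\varepsilon)rL$, the data are separable whp.

(b) If $\chi\to0$ and $Nh(\theta)\ge(1+\varepsilon)rL$, the data are not separable whp.

In particular, the threshold is $(1+o(1))D/h(\theta)$ when $\chi\to0$.

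*Proof.* See Appendix C. ∎

Each task therefore behaves like a single classifier with $D/T$ features that sees a fraction $\theta$ of its signal. The similarity of the tasks enters only through $\theta=\lim\Sigma_r(\Gamma)/T$.

### B. Any Number of Tasks with Accurate Labels

Theorem 1(a) finds a solution inside a linear space of matrices of rank at most $r$. Such a space has dimension at most $rL$ [21], which can be as small as about $D/2$. The next result uses all $D$ parameters.

**Theorem 2 (Accurate Labels).** For each $\gamma>0$ there are $C,h_0>0$, depending only on $\gamma$, with the following property. Let Assumptions 1–3 hold, let $\Xi$ have rank $r$ with $\sigma_r(\Xi)\ge\gamma\sqrt{T/r}$, and suppose that $h=h(1)\le h_0$.

(a) If $Nh\le(1-C\sqrt h)D$, the data are separable whp.

(b) If $Nh\ge(1+C\sqrt h)D$, the data are not separable whp.

*Proof.* See Appendix D. ∎

There is no condition on $T/d$, and the rank may be proportional to $d$ and $T$.

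### C. Failure of Parameter Counting

**Theorem 3 (Excess Capacity).** Let Assumption 1 hold with random labels. Suppose that $\chi\to x\in(0,1]$ and $\log T\ll r\ll\min(d,T)$. Fix $\varepsilon\in(0,1)$, and put
$$A(x)=1-\frac1\pi+\frac1{\pi(1+x)^2}.$$

(a) If $N\le(1-\varepsilon)\,2rL/A(x)$, the data are separable whp.

(b) If $N\ge(1+\varepsilon)\,2rL(1+x)^2$, the data are not separable whp.

*Proof.* See Appendix E. ∎

Here $D\sim rL(1+x^2)$. The lower bound exceeds $2D$ exactly when $(\pi-1)x(1+x)^2<2$, which holds for all $x^2\le1/6$. For small $x$, the ratio of the threshold to $2D$ lies between $1+2x/\pi+O(x^2)$ and $1+2x$. The excess is thus of order $r\sqrt{dT}$, and the condition $\chi\to0$ in Theorem 1 cannot be dropped.

## IV. General Multi-Task Formulation

### A. Definitions

We now allow arbitrary hidden vectors and sample sizes. Let $\mathcal H$ be the orthogonal direct sum of $\mathbb R^T$ and $\operatorname{span}(\xi_1,\dots,\xi_T)$, and let $e_t$ be the standard basis of the first summand. With $\alpha_t=n_t/d$, define
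$$\Psi=\max\ \min_{t}\ \frac{e_t^\top w_t}{\sqrt{\alpha_t}\,f(\xi_t^\top w_t)}.\tag{3}$$
The maximum is over unit vectors $w_1,\dots,w_T\in\mathcal H$ that span at most $r$ dimensions. The space $\mathcal H$ has dimension at most $2T$, and $\Psi$ depends only on $r$, $\Gamma$, $\varphi$ and the $\alpha_t$.

### B. Asymptotic Predictions

**Theorem 4 (General Threshold).** Let Assumption 1 hold, with $2T\le d$ and $T=o(\min_tn_t)$. The data are separable whp if $\liminf\Psi>1$, and not separable whp if $\limsup\Psi<1$.

*Proof.* See Appendix F. ∎

**Corollary 1 (Unequal Tasks).** For random labels,
$$\Psi^2=\min\Big\{\frac{2d}{\max_tn_t},\ \frac{2rd}{N}\Big\}.$$

*Proof.* Here $f^2\equiv1/2$. If $Q$ projects onto the span of the $w_t$, then $(e_t^\top w_t)^2\le p_t:=\|Qe_t\|^2$, where $p_t\le1$ and $\sum_tp_t\le r$. Conversely, every $p\in(0,1]^T$ with sum $r$ is the diagonal of a rank-$r$ projection $Q$ [22], and $w_t=Qe_t/\sqrt{p_t}$ gives equality. Maximizing $\min_t2p_t/\alpha_t$ over $p$ proves the formula. ∎

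## V. Examples

**Probit labels.** Let $\varphi(s)=\mathbb P(Z\le\beta s)$ with $\beta>0$. Integration in polar coordinates gives
$$f(q)^2=\frac{\omega-\sin\omega\cos\omega}{\pi},\qquad \cos\omega=\frac{q\beta}{\sqrt{1+\beta^2}}.$$
The first-order condition in (2) then shows that $h(\theta)\in(0,1/2]$ solves
$$\pi h\cot(\pi h)=\frac{\theta\beta^2}{1+\beta^2}.$$
In particular $h(1)\sim\sqrt3/(\pi\beta)$, so Theorem 2 applies for large $\beta$.

**Equally correlated tasks.** Let $\Gamma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with $\rho\in[0,1]$. Suppose that $r$ is odd and $r/T$ converges. The projection onto the Fourier modes $|j|\le(r-1)/2$ satisfies Assumption 3. Under Assumption 2 and $T=o(d)$, the threshold is
$$N\sim\frac{rd}{h\big(\rho+(1-\rho)r/T\big)}.$$

**Diverse tasks in a subspace.** Suppose that $\Xi$ has rank $r$ and all its nonzero squared singular values are $(1+o(1))T/r$. Then $P=\Xi^\top(\Xi\Xi^\top)^+\Xi$ satisfies Assumption 3 with $\theta=1$.

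**Random labels.** Here $h\equiv1/2$ and the hidden vectors may be chosen freely. By [22], they can be chosen as in the previous example. Theorem 1 therefore gives two labels per parameter whenever Assumption 2 holds and $\chi\to0$.

## VI. Conclusion

We located the separability threshold of multi-task classification with a shared linear representation. For balanced tasks, it is the number of parameters divided by a single-task constant, provided that the weight matrix is far from square. The same holds approximately at any shape for accurate labels and a well-conditioned signal of rank $r$. Outside these regimes the count can fail. The exact constant there, and the extension to non-Gaussian features, remain open.

## Appendix

We use Bernstein's inequality and Gaussian concentration for Lipschitz functions. We also use that the singular values of an $m\times k$ standard Gaussian matrix, $k\le m$, lie within $\sqrt k+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$ [23]. Throughout, $G=[g_1,\dots,g_T]$ is a $d\times T$ standard Gaussian matrix, so $\|G\|\le3\sqrt L$ whp.

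Removing samples preserves separability. In Theorems 1–3 we may therefore take $n$ at the boundary of the stated range, up to rounding. Then $n$ is of order $\ell$.

### A. A Block Comparison Inequality

**Theorem 5 (Gordon [13]).** Let $(Y_{ij})$ and $(Y'_{ij})$ be finite centered Gaussian arrays with $\mathbb EY_{ij}Y_{i'j'}\ge\mathbb EY'_{ij}Y'_{i'j'}$, and with equality whenever $i=i'$. For any real numbers $\psi_{ij}$, the variable $\min_i\max_j(Y_{ij}+\psi_{ij})$ stochastically dominates $\min_i\max_j(Y'_{ij}+\psi_{ij})$.

Let $H_t\in\mathbb R^{n_t\times d}$, $b_t\in\mathbb R^{n_t}$ and $z_t\in\mathbb R$ be standard Gaussian, independent of each other and of $G$.

**Lemma 1.** Let $u_t\in\mathbb R^{n_t}$, $w_t\in\mathbb R^d$ and $\psi\in\mathbb R$ be continuous functions of $(i,j)$ on a product of compact metric spaces. Suppose that either $(u_t)_t$ or $(w_t)_t$ depends only on $i$. Then
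$$\min_i\max_j\Big\{\psi+\sum_t\big(u_t^\top H_tw_t+z_t\|u_t\|\|w_t\|\big)\Big\}$$
stochastically dominates
$$\min_i\max_j\Big\{\psi+\sum_t\big(\|u_t\|g_t^\top w_t+\|w_t\|b_t^\top u_t\big)\Big\}.$$

*Proof.* The covariance of the first process minus that of the second is
$$\sum_t\big(\|u_t\|\|u_t'\|-u_t^\top u_t'\big)\big(\|w_t\|\|w_t'\|-w_t^\top w_t'\big).$$
This is nonnegative, and it vanishes when $i=i'$. Apply Theorem 5 on finite nets and let their mesh tend to zero. ∎

### B. Reduction to One Inequality per Task

For $w\in\mathbb R^d$, put $q_t(w)=\xi_t^\top w$, $s_t(w)=\|w-q_t(w)\xi_t\|$, and
$$J_t(w)=\frac{g_t^\top w}{\sqrt{n_t}}-F\big(q_t(w),s_t(w)\big).$$
The second term is the $L^2$ norm of $(-y_{t,1}a_{t,1}^\top w)_+$, so it is $1$-Lipschitz in $w$. Let $\mathcal M$ be the compact set of matrices with unit columns and rank at most $r$.

**Lemma 2.** Suppose that $\log(2T)=o(\min_tn_t)$, and fix $\varepsilon_0>0$.

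(a) If whp no $W\in\mathcal M$ has $\min_tJ_t(w_t)>-\varepsilon_0$, then the data are not separable whp.

(b) Let $\mathcal K$ be a nonempty compact convex set of matrices, and let $W:\mathcal K\times\mathcal K\to\mathbb R^{d\times T}$ be continuous and affine in its second argument. Both are deterministic. Assume that the columns of $W$ have norm $O(1)$ and that $\operatorname{rank}W(\Delta,\Delta)\le r$ on $\mathcal K$. If whp
$$\min_{\Delta\in\mathcal K}\max_{\Delta'\in\mathcal K}\min_tJ_t\big(w_t(\Delta,\Delta')\big)\ge\varepsilon_0,$$
then the data are separable whp.

*Proof.* The matrix $X_t$ with rows $y_{t,i}a_{t,i}^\top$ can be represented as
$$X_t=v_t\xi_t^\top+H_t(I-\xi_t\xi_t^\top),$$
where $v_t$ consists of independent copies of $V$ and is independent of $H_t$. We apply Lemma 1 conditionally on the $v_t$. We have
$$\sup_{q^2+s^2\le1}\Big|\frac{\|(sb_t-qv_t)_+\|}{\sqrt{n_t}}-F(q,s)\Big|=o(1),\qquad |z_t|+|g_t^\top\xi_t|=o(\sqrt{n_t}).\tag{4}$$
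Indeed, both functions of $(q,s)$ are $2$-Lipschitz when $\|b_t\|^2+\|v_t\|^2\le4n_t$. For any fixed accuracy, Bernstein's inequality on a finite net gives a failure probability $O(e^{-cn_t})$, which we sum over $t$. The second estimate is a Gaussian tail bound.

Let $\mathcal U=\{(u_t):u_t\ge0,\ \sum_t\sqrt{n_t}\|u_t\|=1\}$. On this set, the terms of Lemma 1 that contain $z_t$ add up to $o(1)$.

(a) Consider $\min_{W\in\mathcal M}\max_{u\in\mathcal U}\big(-\sum_tu_t^\top X_tw_t\big)$. After reversing the sign of $G$, its auxiliary objective is
$$\sum_t\Big[u_t^\top(s_tb_t-q_tv_t)-\|u_t\|\,g_t^\top(w_t-q_t\xi_t)\Big],\tag{5}$$
where $q_t=q_t(w_t)$ and $s_t=s_t(w_t)$. Given $W$, choose a task with $J_t(w_t)\le-\varepsilon_0$. Let $u$ be supported on that task and proportional to $(s_tb_t-q_tv_t)_+$, which is nonzero by (4) and $f_0>0$. Then (5) is at least $\varepsilon_0-o(1)$. By Lemma 1, whp every $W\in\mathcal M$ misclassifies a sample. Rescaling its columns puts any solution of (1) in $\mathcal M$, so there is no solution.

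(b) Take $(\Delta,u)\in\mathcal K\times\mathcal U$ as the minimizing index, $\Delta'$ as the maximizing index, and $\sum_tu_t^\top X_tw_t(\Delta,\Delta')$ as the objective. Lemma 1 applies because $u$ depends only on the minimizing index. After reversing the signs of the $b_t$, the auxiliary objective is the negative of (5). By Cauchy–Schwarz and (4), it is at least $\min_tJ_t(w_t)-o(1)$. Hence, whp,
$$\max_{\Delta'\in\mathcal K}\sum_tu_t^\top X_tw_t(\Delta,\Delta')\ge\varepsilon_0/2\qquad\text{for all }\Delta\in\mathcal K,\ u\in\mathcal U.$$
By homogeneity this also holds for $u$ in the probability simplex of $\mathbb R^N$, on which $\sum_t\sqrt{n_t}\|u_t\|\ge1$. The minimax theorem now shows that
$$\Phi(\Delta)=\{\Delta'\in\mathcal K:\ X_tw_t(\Delta,\Delta')\ge(\varepsilon_0/2)\mathbf 1\text{ for all }t\}$$
is nonempty for every $\Delta$. These sets are convex, and $\Phi$ has a closed graph. By Kakutani's theorem [24], such a correspondence on a compact convex set has a point $\Delta\in\Phi(\Delta)$. The matrix $W(\Delta,\Delta)$ satisfies (1). ∎

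**Lemma 3.** Let $Q'$ be a deterministic projection of rank $k$ on $\mathbb R^d$, and $P'$ a deterministic projection on $\mathbb R^T$. Put
$$\tilde G=Q'G+(I-Q')GP',\qquad \ell_t=k+(d-k)P'_{tt},$$
and assume $\min_t\ell_t\gg\log(2T)$. Then $\|\tilde g_t\|^2$ and $g_t^\top\tilde g_t$ are both $(1+o(1))\ell_t$. For bounded deterministic vectors $x_t$, the products $x_t^\top g_t$ and $x_t^\top\tilde g_t$ are $o(\sqrt{\ell_t})$.

*Proof.* The vector $\tilde g_t$ is centered Gaussian with covariance $C_t=Q'+P'_{tt}(I-Q')\preceq I$, and $\operatorname{tr}C_t=\ell_t$. Given $g_t$, the variable $g_t^\top\tilde g_t$ is Gaussian with mean $g_t^\top C_tg_t$ and variance at most $g_t^\top C_tg_t$. Bernstein's inequality, Gaussian tails and a union bound give the claims. ∎

### C. Proof of Theorem 1

Write $h=h(\theta)$ and $\ell_0=rL/T$.

**1) Separability.** There is a rank-$r$ projection $Q$ onto leading left singular vectors of $\Xi$ such that $Q\Xi=\Xi P$. If $T\le d$, use the linear space $\{W=WP\}$ and $\tilde G=GP$. If $T>d$, use $\{W=QW\}$ and $\tilde G=QG$. In both cases $\ell_t\sim\ell_0$ in Lemma 3.

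Let $\mathcal K$ consist of the matrices in this space whose columns have norm at most $2$, and put $W(\Delta,\Delta')=\Delta'$. Let $c$ attain the minimum in (2), and consider
$$\Delta'=\sqrt{1-c^2}\,\frac{\tilde G}{\sqrt{\ell_0}}+c\,\frac{\Xi P}{\sqrt\theta}.$$
If $\theta=0$, then $c=0$ and we omit the second term. We have $\xi_t^\top\Xi Pe_t=\|\Xi Pe_t\|^2=(\Gamma P)_{tt}$. By Lemma 3, the columns of $\Delta'$ satisfy
$$\|w_t\|\to1,\qquad \xi_t^\top w_t\to c\sqrt\theta,\qquad g_t^\top w_t\sim\sqrt{(1-c^2)\ell_0}.$$
Thus $J_t(w_t)=\sqrt{1-c^2}\,(\sqrt{\ell_0/n}-\sqrt h)+o(1)$. Since $nh\le(1-\varepsilon)\ell_0$, Lemma 2(b) applies.

**2) From the auxiliary constraints to linear ones.** Now let $nh\ge(1+\varepsilon)\ell_0$. There are constants $\theta'>\theta$ and $\delta>0$ such that
$$(1+\varepsilon/2)\frac{f(q)^2}{h}+\frac{q^2}{\theta'}\ge(1+2\delta)^2\qquad\text{for }|q|\le1.\tag{6}$$
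For $\theta>0$, this follows from $f\ge f_0$ and the inequality $f(q)^2/h+q^2/\theta\ge1$, which restates (2). For $\theta=0$ we have $h=f(0)^2$. The first term then suffices near $q=0$, and the second suffices elsewhere when $\theta'$ is small.

Suppose that $W\in\mathcal M$ has $\min_tJ_t(w_t)>-\varepsilon_0$, where $\varepsilon_0$ is a small constant. By (6), each vector
$$\big(g_t^\top w_t/\sqrt{\ell_0},\ \xi_t^\top w_t/\sqrt{\theta'}\big)\in\mathbb R^2$$
has length at least $1+2\delta$. Fix a sufficiently fine finite set $\Omega$ of angles with nonzero sine. There are then $\omega_t\in\Omega$ such that
$$m_t^\top w_t\ge1+\delta,\qquad m_t=\frac{\cos\omega_t}{\sqrt{\ell_0}}\,g_t+\frac{\sin\omega_t}{\sqrt{\theta'}}\,\xi_t .$$
For positive weights $\zeta_t$, let $M$ have columns $\sqrt{\zeta_t}\,m_t$. Projecting $M$ onto the column space of $W$ gives
$$\|M\|_{(r)}^2\ge(1+\delta)^2\sum_t\zeta_t.\tag{7}$$
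We show that, for suitable weights, (7) fails whp for all $\omega\in\Omega^T$ simultaneously.

**3) Choice of the weights.** Fix $\omega\in\Omega^T$, and put $\Theta=\operatorname{diag}(\sqrt{\zeta_t/\theta'}\sin\omega_t)$, so that $\mathbb EM=\Xi\Theta$.

First let $T\le d$. Let $\lambda_r$ be the $r$th largest eigenvalue of $\Gamma$, and define
$$R=(\Gamma-\lambda_rI)P\succeq0,\qquad \mu=\frac{\lambda_rr/T+(\theta'-\theta)/2}{\theta'}.$$
Since $\lambda_rr/T\le1$, Assumption 3 gives, for large $d$,
$$\Gamma\preceq R+\mu\theta'(T/r)I,\qquad 0\le R_{tt}\le\theta'(1-\mu).$$
Choose $\zeta_t=(\cos^2\omega_t+\mu\sin^2\omega_t)^{-1}$. Then
$$\mathbb EM^\top M=\tfrac Tr\operatorname{diag}(\zeta_t\cos^2\omega_t)+\Theta\Gamma\Theta\preceq\tfrac TrI+\Theta R\Theta .$$
Consequently,
$$\Sigma_r(\mathbb EM^\top M)\le T+\sum_t\zeta_t(1-\mu)\sin^2\omega_t=\sum_t\zeta_t .$$

Next let $T>d$, so that $\ell_0=r$. Choose $\zeta_t=1/\sin^2\omega_t$. Then $\Theta^2=I/\theta'$, and for large $d$,
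$$\Sigma_r(\mathbb EMM^\top)=\sum_t\zeta_t\cos^2\omega_t+\frac{\operatorname{tr}(\Gamma P)}{\theta'}\le\sum_t\zeta_t .$$
In both cases $1\le\zeta_t=O(1)$, uniformly in $\omega$.

**4) Concentration.** Transpose $M$ if necessary so that it is $p\times L$, with $p=\min(d,T)$. Write $M=M_0+M_1$ with $M_0=\mathbb EM$. Then $\|M_0\|_F^2=O(T)$, and $M_1$ has independent centered Gaussian entries of variance $O(1/\ell_0)$. Let $\Pi_0$ project onto the row space of $M_0$, which has dimension at most $p$. Bernstein's inequality and Gaussian tails, applied on nets of size $9^p$, give
$$\mathbb E\|M_1M_1^\top-\mathbb EM_1M_1^\top\|=O(\sqrt{pL}/\ell_0),\qquad \mathbb E\|M_1\Pi_0\|=O(\sqrt{p/\ell_0}).$$
The function $\Sigma_r$ is subadditive, and
$$\Sigma_r(M_0M_1^\top+M_1M_0^\top)\le2\sqrt r\,\|M_0\|_F\|M_1\Pi_0\|.$$
Together with step 3, these bounds yield $\mathbb E\|M\|_{(r)}^2\le\sum_t\zeta_t+O(\chi T)$.

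The norm $\|M\|_{(r)}$ is an $O(\ell_0^{-1/2})$-Lipschitz function of $G$. Since $\chi\to0$, inequality (7) has probability at most $e^{-c'\ell_0T}$ for a constant $c'>0$. As $\ell_0\to\infty$, we can sum over the $|\Omega|^T$ choices of $\omega$. Lemma 2(a) completes the proof. ∎

### D. Proof of Theorem 2

Let $Q$ and $P$ project onto the column and row spaces of $\Xi$. Put $\tau=\sqrt{T/r}$, and note that $L\le\ell\tau^2$. The map
$$\mathcal P(\Delta)=Q\Delta+(I-Q)\Delta P$$
is the projection onto the tangent space of the rank-$r$ matrices at $\Xi$. Lemma 3 applies to $\tilde G=\mathcal P(G)$, with $\ell_t\sim\ell$. Constants $C_j$ depend only on $\gamma$.

**1) The scale of the solution.** By homogeneity, $h=\min_{q\in\mathbb R}F(q,1)^2$. Since $\mathbb EV\ge0$, there is a minimizer $q\ge0$. Moreover,
$$h\ge\mathbb P(q|V|\le1)\,\mathbb E(Z-1)_+^2 .$$
For small $h_0$ we can therefore write $q=1/\eta$, with
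$$0<\eta\le C_0h,\qquad F(1,\eta)=\eta\sqrt h.\tag{8}$$

**2) Separability.** Define
$$\mathcal K=\{\Delta=\mathcal P(\Delta):\ \|\Delta\|\le6\eta\tau,\ \max_t\|\Delta e_t\|\le2\eta\}.$$
For $\Delta\in\mathcal K$, put
$$K_\Delta=\Xi+Q\Delta P,\qquad \Delta_{12}=Q\Delta(I-P),\qquad \Delta_{21}=(I-Q)\Delta P.$$
For small $h_0$ we have $\eta\le\gamma/12$. Then $K_\Delta$ has rank $r$ and $\|K_\Delta^+\|\le2/(\gamma\tau)$. Set
$$W(\Delta,\Delta')=\Xi+\Delta'+\Delta'_{21}K_\Delta^+\Delta_{12}.$$
This map is continuous and affine in $\Delta'$. Since $K_\Delta^+K_\Delta=P$,
$$W(\Delta,\Delta)=(I+\Delta_{21}K_\Delta^+)(K_\Delta+\Delta_{12}),$$
which has rank at most $r$. Also $\|\Delta_{12}e_t\|\le2\eta+6\eta\tau\sqrt{P_{tt}}\le9\eta$. Hence the columns $\rho_t$ of $\Delta'_{21}K_\Delta^+\Delta_{12}$ satisfy $\|\rho_t\|\le108\eta^2/\gamma$.

Take $\Delta'=\eta\tilde G/\sqrt\ell$. It lies in $\mathcal K$ whp, by Lemma 3 and the bound $\|\tilde G\|\le2\|G\|\le6\tau\sqrt\ell$.

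Given $g_t$, the vector $PG^\top(I-Q)g_t$ is Gaussian. Its mean is $\|(I-Q)g_t\|^2Pe_t$, and its covariance is at most $\|g_t\|^2P$. Since $r+\log(2T)=O(\ell)$ and $\ell\le d\le\ell\tau^2$, whp
$$\max_t\|PG^\top(I-Q)g_t\|\le C_1\big(d/\tau+\sqrt{d\ell}\big)\le2C_1\ell\tau .$$
It follows that $|g_t^\top\rho_t|\le C_2\eta^2\sqrt\ell$ for all $t$ and all $\Delta\in\mathcal K$. By Lemma 3, (8) and the Lipschitz property stated before Lemma 2,
$$J_t\big(w_t(\Delta,\Delta')\big)\ge\eta\Big[(1-C_2\eta)\sqrt{\ell/n}-\sqrt h-108\eta/\gamma\Big]-o(1).$$
In part (a), $\sqrt{\ell/n}\ge\sqrt h+Ch/2$. Since $\eta\le C_0h$, the bracket is bounded below by a positive constant when $C$ is large and $h_0$ is small. Lemma 2(b) proves part (a).

**3) A lower bound on $f$.** Let $w$ be a unit vector, and put $q=\xi_t^\top w$, $s=\sqrt{1-q^2}$ and $\delta=\|w-\xi_t\|$. By (2),
$$f(q)\ge s\sqrt h=\delta\sqrt{h(1-\delta^2/4)}.$$
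Also $f(q)\ge c_0\delta^2$ for an absolute constant $c_0>0$. For $q\ge0$, this follows from $s\ge\delta/\sqrt2$ and
$$f(q)^2\ge s^2\,\mathbb P(|V|\le s)\,\mathbb E(Z-1)_+^2.$$
For $q<0$, the variable $sZ-qV$ has nonnegative mean and its absolute value has the law of $|Z|$, so $f(q)\ge\mathbb E|Z|/2$.

With $\eta_0=\sqrt h/c_0$, the two bounds give
$$f(q)\ge(1-\eta_0^2)\sqrt h\,\max(\delta,\delta^2/\eta_0).\tag{9}$$

**4) Nonseparability.** Suppose that $W\in\mathcal M$ has $\min_tJ_t(w_t)>-\varepsilon_0$, and put $\Delta=W-\X i$ with $\X i:=\Xi$, that is, $\Delta e_t=w_t-\xi_t$. Let $\delta_t$ be $\|\Delta e_t\|$ rounded up to a positive multiple of a constant $\iota$. Put $\beta_t=\min(\delta_t,\eta_0)$, and let $\boldsymbol\delta$ and $\boldsymbol\beta$ be the corresponding vectors.

If $\varepsilon_0$ and $\iota$ are small enough, then (4), (9) and $f\ge f_0$ give
$$g_t^\top\Delta e_t\ge(1-2\eta_0^2)\sqrt{nh}\,\max(\delta_t,\delta_t^2/\eta_0).$$
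Multiply by $\beta_t$ and sum. With $G_\beta=G\operatorname{diag}(\boldsymbol\beta)$, we obtain
$$\langle G_\beta,\Delta\rangle\ge(1-2\eta_0^2)\sqrt{nh}\,\|\boldsymbol\delta\|^2.\tag{10}$$

For fixed $\boldsymbol\beta$, we have $\mathbb E\|\mathcal P(G_\beta)\|_F^2=\sum_t\beta_t^2\ell_t$, and this norm is $\eta_0$-Lipschitz in $G$. There are $e^{O(T)}$ possible vectors $\boldsymbol\beta$, and each satisfies $\ell\|\boldsymbol\beta\|^2\gg T$. So, uniformly in $\boldsymbol\beta$,
$$\|\mathcal P(G_\beta)\|_F\le(1+o(1))\sqrt\ell\,\|\boldsymbol\beta\|.$$

For the normal component we use a variant of a standard curvature estimate [25]. Let $Q_W$ be a rank-$r$ projection with $Q_WW=W$. Then
$$\Delta-\mathcal P(\Delta)=(I-Q)Q_W\Delta(I-P).$$
The projections $Q$ and $Q_W$ have equal rank, so
$$\|(I-Q)Q_W\|_F=\|(I-Q_W)Q\|_F=\|(I-Q_W)\Delta\,\Xi^+\|_F .$$
Hence $\|\Delta-\mathcal P(\Delta)\|_*\le\|\Delta\|_F^2/(\gamma\tau)$.

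Finally, $\|G_\beta\|\le3\eta_0\tau\sqrt\ell$, and both $\|\boldsymbol\beta\|$ and $\|\Delta\|_F$ are at most $\|\boldsymbol\delta\|$. Therefore
$$\langle G_\beta,\Delta\rangle\le\big(1+3\eta_0/\gamma+o(1)\big)\sqrt\ell\,\|\boldsymbol\delta\|^2 .$$
With (10), this gives $nh\le(1+C_3\sqrt h)\ell$. For $C>C_3$ the hypothesis of part (b) is contradicted, and Lemma 2(a) applies. ∎

### E. Proof of Theorem 3

**1) Nonseparability.** Here $f\equiv1/\sqrt2$. If $W\in\mathcal M$ has $\min_tJ_t(w_t)>-\varepsilon_0$, then
$$N(2^{-1/2}-\varepsilon_0)^2\le\sum_t(g_t^\top w_t)^2\le r\|G\|^2\le rL(1+x+o(1))^2 .$$
For small $\varepsilon_0$, part (b) follows from Lemma 2(a).

**2) A data-dependent subspace.** With random labels, $X_t$ is a standard Gaussian matrix. Write
$$X_t=n^{-1/2}\mathbf 1m_t^\top+\Pi H_t,\qquad \Pi=I-\mathbf 1\mathbf 1^\top/n,$$
where $M=[m_1,\dots,m_T]$ is standard Gaussian and independent of the $H_t$. Let $\hat M=QM=MP$ be its best rank-$r$ approximation, with $Q$ and $P$ its leading singular projections.

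Since $r=o(\min(d,T))$, the Marchenko–Pastur law [26] and the bound on $\|M\|$ show that the top $r$ singular values are $(1+x+o(1))\sqrt L$. The range of $P$ is uniformly distributed and $r\gg\log T$, so $P_{tt}\sim r/T$. With $\ell_0=rL/T$,
$$m_t^\top\hat m_t=\|\hat m_t\|^2\sim(1+x)^2\ell_0 .$$

Condition on $M$, and define $\mathcal K$ and $\tilde G$ from $P$ and $Q$ as in Appendix C, step 1. The products $g_t^\top\hat m_t$, $\tilde g_t^\top\hat m_t$ and $\tilde g_t^\top m_t$ are centered Gaussian with variance $O(\ell_0)$, so they are $o(\ell_0)$. Put
$$\kappa_1=\mathbb EZ_+=\frac1{\sqrt{2\pi}},\qquad \kappa_2=\sqrt{\operatorname{Var}Z_+}=\sqrt{\frac12-\frac1{2\pi}},$$
and consider
$$W=\ell_0^{-1/2}\Big(\frac{\kappa_1}{(1+x)^2}\hat M+\kappa_2\tilde G\Big).$$
By Lemma 3,
$$\|w_t\|^2\to A(x)/2,\qquad m_t^\top w_t\sim\kappa_1\sqrt{\ell_0},\qquad g_t^\top w_t\sim\kappa_2\sqrt{\ell_0}.\tag{11}$$
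In particular, $W\in\mathcal K$ whp.

**3) Separability.** Apply Lemma 1 to $\min_{u\in\mathcal U}\max_{W\in\mathcal K}\sum_tu_t^\top X_tw_t$, with $\Pi u_t$ in place of $u_t$. Write $\bar u_t=\mathbf 1^\top u_t/\sqrt n\ge0$. After reversing the signs of the $b_t$, the auxiliary objective is
$$\sum_t\Big[\bar u_t\,m_t^\top w_t+\|\Pi u_t\|\,g_t^\top w_t-\|w_t\|\,b_t^\top\Pi u_t\Big].$$
Because $u_t\ge0$,
$$b_t^\top\Pi u_t\le(b_t)_+^\top\Pi u_t+\bar u_t\,\frac{\mathbf 1^\top(-b_t)_+}{\sqrt n}\le(1+o(1))\sqrt n\,\big(\kappa_2\|\Pi u_t\|+\kappa_1\bar u_t\big).$$
At the matrix of step 2, (11) shows that the auxiliary objective is at least
$$\Big(\sqrt{\ell_0/n}-\sqrt{A(x)/2}-o(1)\Big)\sum_t\sqrt n\,\big(\kappa_1\bar u_t+\kappa_2\|\Pi u_t\|\big).$$
In part (a), the first factor is bounded below by a positive constant. The sum is at least $\min(\kappa_1,\kappa_2)$ on $\mathcal U$, since $\bar u_t+\|\Pi u_t\|\ge\|u_t\|$. The terms containing $z_t$ are again $o(1)$. Lemma 1 and the minimax step of Lemma 2(b) now give a solution of (1) in $\mathcal K$ whp. ∎

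### F. Proof of Theorem 4

Let $k\le T$ be the rank of $\Xi$. Project the columns of $G$ onto the orthogonal complement of the hidden vectors, and let $E\in\mathbb R^{d\times T}$ be the orthonormal factor in the polar decomposition of the result. Apply the singular value bound to both components of $G$, and note that $\sqrt d-\sqrt{d-k}\le\sqrt T$. This gives
$$\|G-\sqrt d\,E\|=o\big(\min_t\sqrt{n_t}\big).$$
Identify $\mathcal H$ with a subspace of $\mathbb R^d$ by sending $e_t$ to $Ee_t$. Uniformly over unit vectors $w$,
$$J_t(w)=\frac{(Ee_t)^\top w}{\sqrt{\alpha_t}}-f(\xi_t^\top w)+o(1).\tag{12}$$

Suppose that $\liminf\Psi>1$, and fix a maximizer in (3). Its row space is deterministic, has dimension at most $r$, and is preserved by the identification. Let $P$ project onto this row space, and put $\mathcal K=\{W=WP:\max_t\|w_t\|\le1\}$. The image of the maximizer lies in $\mathcal K$. By (12), it satisfies $J_t(w_t)\ge(\Psi-1)f_0-o(1)$. Lemma 2(b), with $W(\Delta,\Delta')=\Delta'$, gives separability.

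Suppose instead that $\limsup\Psi<1$, and let $W\in\mathcal M$ have $\min_tJ_t(w_t)>-\varepsilon_0$. For small $\varepsilon_0$, (12) gives
$$\frac{(Ee_t)^\top w_t}{\sqrt{\alpha_t}}\ge\Big(1-\frac{2\varepsilon_0}{f_0}\Big)F\big(q_t(w_t),s_t(w_t)\big)>0 .$$
Project the columns of $W$ onto $\mathcal H$. This preserves the left side and $q_t$, and it increases neither $s_t$ nor the rank. The projected columns are nonzero, and the inequality is homogeneous, so we may normalize them. It follows that $\Psi\ge1-2\varepsilon_0/f_0$, which is false for small $\varepsilon_0$. Lemma 2(a) completes the proof. ∎
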